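# When signs determine the switching regions of a two-player switching game in infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-sum switching game for a geometric Brownian motion with profit $x^\gamma$ and constant nonzero switching costs without free loops. Let $K_{ij}x^\gamma$ be the payoff when the players stay forever in regimes $i$ and $j$. For two regimes per player, the 75 orderings of the $K_{ij}$ and the four basic sign patterns of the costs give 300 cases. El Asri and Paka solved 20 of them, assuming that equal coefficients come from equal diffusion operators, and found in each that the shapes of the switching regions do not depend on the remaining parameters. We prove that, under the same assumption, exactly 89 cases have this property, and we solve all of them. Without the assumption the number is 61, and none of their twelve cases with a threshold survives. We obtain the corresponding classification for any number of regimes when the costs are positive. Finally, already for two regimes, no finite list of polynomial sign tests on the parameters decides whether a switching region is empty.

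**AMS Classification subjects:** 60G40; 91A15; 49L25; 93E20.

## 1 Introduction

In a switching game, two opponents steer a dynamical system by changing their regimes of operation, and each change has a price. One may think of a producer who chooses a technology while a competitor chooses a market policy. To describe optimal play, one needs the sets of states at which each player changes regime. These sets are usually computed by guessing their shape and then fitting finitely many thresholds. It is therefore important to know which data determine the shape.

We study this question for the state process
$$dX_t=b_{\xi_t\eta_t}X_t\,dt+\sigma_{\xi_t\eta_t}X_t\,dB_t,\qquad X_0=x>0. \tag{1.1}$$
The regimes $\xi_t$ and $\eta_t$ take values in $\mathcal D=\{1,\dots,d\}$. Player I switches to $\xi_n$ at time $\tau_n$, and player II switches to $\eta_n$ at time $\rho_n$. Player I maximizes, and player II minimizes,
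$$\mathbb E\Big[\int_0^\infty e^{-rt}X_t^\gamma\,dt-\sum_{n\ge1}e^{-r\tau_n}c_{\xi_{n-1}\xi_n}+\sum_{n\ge1}e^{-r\rho_n}\chi_{\eta_{n-1}\eta_n}\Big],\qquad 0<\gamma<1. \tag{1.2}$$
With $\mathcal L_{ij}$ the generator of (1.1), the Isaacs system is
$$\max\big\{\min\big[rv_{ij}-\mathcal L_{ij}v_{ij}-x^\gamma;\ v_{ij}-M_{ij}v\big];\ v_{ij}-N_{ij}v\big\}=0, \tag{1.3}$$
where
$$M_{ij}v=\max_{k\ne i}(v_{kj}-c_{ik}),\qquad N_{ij}v=\min_{l\ne j}(v_{il}+\chi_{jl}).$$

Systems of this kind were studied by Ishii and Koike [9], Tang and Hou [12], and El Asri and Mazid [6]. For one player, explicit solutions are due to Ly Vath and Pham [10], Pham, Ly Vath and Zhou [11], and Bayraktar and Egami [1]. Décamps, Mariotti and Villeneuve [3] showed that a choice between two investment projects can give a disconnected action region.

The closest work is that of El Asri and Paka [7]. Write $K_{ij}x^\gamma$ for the payoff when nobody switches. For $d=2$, they treat the five orderings in which $K_{ij}$ depends on at most one index, each under four sign patterns of the costs. They assume that states with equal coefficients have the same diffusion operator, a hypothesis we call [T]. In each of these 20 cases, the ordering and the signs determine the shapes of the regions. Their sequel [8] solves several configurations with $d=3$ and nonnegative costs, again under [T].

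We determine how far this sign rule extends. Call an ordering together with a sign pattern *rigid* if it determines the shapes of all switching regions. Assuming nondegenerate diffusions, $b_{ij}<r$, strict triangle inequalities and no free loop, we prove the following.

* For $d=2$ and under [T], exactly 89 of the 300 cases are rigid (Theorem 5.2). We solve these cases. In twelve of them both players have thresholds, which does not occur in the theorems of [7].
* Without [T], exactly 61 cases remain rigid. Among the 20 cases of [7], these are precisely the eight without a threshold.
* For any $d$, with positive costs and under [T], exactly $1+2(2^d-2)+3(2^d-2)^2$ orderings are rigid (Theorem 5.1). In each, the $K_{ij}$ take at most three values. For $d\ge3$ and without [T], only the constant ordering remains.
* For $d=2$ and positive costs, finitely many additional polynomial tests cannot repair the rule, even when each player has a strictly dominant regime in the matrix $(K_{ij})$ (Theorem 6.1).

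The main obstruction rests on the classical fact that volatility raises the value of an option [5]. A player may pay to enter a regime with a worse coefficient, because its lower volatility reduces the value of the opponent's option to switch.

Section 2 formulates the problem, and Section 3 treats the quasi-variational inequalities and switching regions. Section 4 gives the explicit solutions. Section 5 proves that there are no other rigid cases. Section 6 computes a critical cost and illustrates it numerically.

## 2 Problem formulation, assumptions and preliminary results

### 2.1 Problem formulation

Fix $r>0$, $\gamma\in(0,1)$ and $d\ge2$. A pair $a=(i,j)$ is called a *state*, with *row* $i$ and *column* $j$. So that the players can be exchanged, we allow the profit $\varepsilon x^\gamma$ with a fixed $\varepsilon\in\{1,-1\}$. All results are proved for both signs.

We work in the variable $z=x^\gamma$. Set
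$$s_a=\gamma\sigma_a,\qquad \mu_a=\gamma b_a-\tfrac12\gamma(1-\gamma)\sigma_a^2,\qquad K_a=\frac{\varepsilon}{r-\mu_a}.$$
Then $\mathcal L_a\phi=\frac12s_a^2z^2\phi''+\mu_az\phi'$, and
$$\mathcal H_a\phi:=r\phi-\mathcal L_a\phi-\varepsilon z=r(\phi-z\phi')+\frac{z}{|K_a|}(\phi'-K_a)-\tfrac12s_a^2z^2\phi''. \tag{2.1}$$
Wherever $\varepsilon\phi'>0$,
$$\mathcal H_{a'}\phi-\mathcal H_a\phi=\frac{K_a-K_{a'}}{K_aK_{a'}}\,z|\phi'|+\tfrac12(s_a^2-s_{a'}^2)z^2\phi''. \tag{2.2}$$

Put $K_j^+=\max_kK_{kj}$, $K_i^-=\min_lK_{il}$ and $\bar K=\min_jK_j^+$. A column is *minimax* if it minimizes $K_j^+$. A row is *maximin* if it maximizes $K_i^-$.

### 2.2 Assumptions

Every game below satisfies [H1]–[H3].

**[H1]** $\sigma_a>0$ and $b_a<r$ for all $a$.

**[H2]** $c_{ii}=\chi_{ii}=0$, and all other costs are nonzero. For $j\ne i,k$ we have $c_{ik}<c_{ij}+c_{jk}$ and $\chi_{ik}<\chi_{ij}+\chi_{jk}$.

**[H3]** (No free loop.) Along any cycle of distinct states in which one player moves at each step, the total costs of the two players differ.

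For $d=2$, [H3] says that $c_{12}+c_{21}\ne\chi_{12}+\chi_{21}$. Given [H2], multiplying one player's costs by $\lambda>0$ gives [H3] for all but finitely many $\lambda$. We always avoid the exceptional values.

The following hypothesis of [7] is imposed only where stated.

**[T]** If $K_a=K_{a'}$, then $\mathcal L_a=\mathcal L_{a'}$.

For $d=2$, after relabelling we have $c_{21}>0$ and $\chi_{21}>0$. This leaves the four sign patterns of [7].

| | B1 | B2 | B3 | B4 |
|---|---|---|---|---|
| $c_{12}$ | $>0$ | $<0$ | $>0$ | $<0$ |
| $\chi_{12}$ | $>0$ | $>0$ | $<0$ | $<0$ |

**Remark 2.1.** For fixed $\sigma$ and small $b>0$ we have $r|K|<1$. Hence there is an open rectangle of pairs $(K,s)$ on which $0<b<r$ and $\min|K|/\max K^2>r$. All games constructed in Section 5 are taken from this rectangle. Any ordering can be realized there, and choosing one volatility for each distinct value of $K$ gives [T].

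### 2.3 Preliminary results

By [H1], the equation $\frac12s_a^2k(k-1)+\mu_ak=r$ has roots $n_a<0$ and $m_a>1$. The solutions of $\mathcal H_a\phi=0$ are $K_az+A_1z^{n_a}+A_2z^{m_a}$. Since $k(k-1)>0$ at both roots,
$$K_a=K_{a'}\ \text{ and }\ s_a<s_{a'}\quad\Longrightarrow\quad n_a<n_{a'}\ \text{ and }\ m_a>m_{a'}. \tag{2.3}$$

For continuous $\phi$, the inequality $\mathcal H_a\phi\le0$ has the same meaning in the viscosity and distribution senses. Both say that $(\phi-K_az)/z^{n_a}$ is locally convex in $z^{m_a-n_a}$. Such inequalities can therefore be subtracted and passed to locally uniform limits. For $C^1$, piecewise $C^2$ functions, they can be checked piece by piece.

**Lemma 2.1.** *Let $O\subset(0,\infty)$ be open, and let $\phi,\psi$ be continuous and bounded by a multiple of $1+z$ on its closure in $(0,\infty)$. Suppose that $\mathcal H_a\phi\le0\le\mathcal H_a\psi$ on $O$ and $\phi\le\psi$ on $\partial O\cap(0,\infty)$. Then $\phi\le\psi$ on $O$.*

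*Proof.* Take $\Phi=z^p+z^q$ with $1<p<\min_a m_a$ and $\max_a n_a<q<0$. Then $(r-\mathcal L_a)\Phi>0$, and $(1+z)/\Phi\to0$ at $0$ and $\infty$. If the claim fails, $(\phi-\psi)/\Phi$ attains a maximum $\lambda>0$ in $O$. Thus $\lambda\Phi$ touches $\phi-\psi$ from above, contradicting $(r-\mathcal L_a)(\phi-\psi)\le0$. $\square$

In particular, if $\mathcal H_a\phi\le0$ on $(z_0,\infty)$, then
$$\phi(z)-K_az\le(\phi(z_0)-K_az_0)(z/z_0)^{n_a},\qquad z\ge z_0. \tag{2.4}$$
The same statement holds with both inequalities for $\phi$ reversed.

## 3 System of quasi-variational inequalities and switching regions

**Definition 3.1.** Let $v=(v_a)$ be a family of continuous functions bounded by a multiple of $1+z$.

* It is a *subsolution* if $v_a\le N_av$ everywhere and $\mathcal H_av_a\le0$ on $\{v_a>M_av\}$.
* It is a *supersolution* if $v_a\ge M_av$ everywhere and $\mathcal H_av_a\ge0$ on $\{v_a<N_av\}$.
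* It is a *solution* if it is both.

We use the following result of El Asri and Mazid [6, Proposition 1, Lemmas 2–3, Theorem 2]. Suppose that the coefficients and profits are Lipschitz, the costs are constants satisfying the strict triangle inequalities, and $r$ exceeds the exponential rate in the first-moment estimates for the state equation. Then the upper and lower values are continuous, have linear growth, satisfy $Mv\le v\le Nv$, and solve the Isaacs system in the viscosity sense.

In the variable $z$ our data are linear, and the rate is at most $\max(0,\max_a\mu_a)<r$. So both values are solutions. The next lemma, whose loop argument is standard [6, 9], shows that they coincide. We write $v$ for this value.

**Lemma 3.1.** *If $u$ is a subsolution and $w$ is a supersolution, then $u\le w$.*

*Proof.* Otherwise $(u_a-w_a)/\Phi$ has a positive maximum over $(a,z)$, attained at some $(a,z_0)$.

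Suppose that $u_a\le u_{a'}-c$ at $z_0$ for a move $a\to a'$ of player I with cost $c$. Since $w_a\ge w_{a'}-c$, the pair $(a',z_0)$ is also a maximizer, and $u_{a'}-u_a=c$ there. Similarly, if $w_a\ge w_{a'}+\chi$ for a move of player II, then $(a',z_0)$ is a maximizer and $u_{a'}-u_a=-\chi$.

By [H3], a sequence of such moves cannot repeat a state. We therefore reach a maximizer at which $u_a>M_au$ and $w_a<N_aw$. Then $(r-\mathcal L_a)(u_a-w_a)\le0$ near $z_0$, and we conclude as in Lemma 2.1. $\square$

The lemma also holds for the system of a single column, with $N=+\infty$. Column $j$ of $v$ is a subsolution of that system. It is a solution if $v_{ij}<N_{ij}v$ everywhere for all $i$.

**Duality.** The family $\tilde v_{ji}=-v_{ij}$ is the value of the game with profit sign $-\varepsilon$, coefficients $\tilde K_{ji}=-K_{ij}$, volatilities $\tilde s_{ji}=s_{ij}$, and the two cost matrices exchanged. Thus each statement about columns has a dual about rows. Duality exchanges B2 and B3.

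**Lemma 3.2.**

1. *$K_i^-z+\min_l\chi_{jl}\le v_{ij}(z)\le K_j^+z-\min_kc_{ik}$, where the minima include the zero diagonal costs.*
2. *Let $\bar c=\max|c_{ik}|$. If numbers $\pi_l\le0$ satisfy $\pi_l+2\bar c\le\pi_{l'}+\chi_{ll'}$ for $l\ne l'$, then $v_{il}(z)\ge\bar Kz+\pi_l-\bar c$.*
3. *The difference quotients of every $v_a$ lie in $[\min K,\max K]$.*

*Proof.* 1. By (2.1) and [H2], the upper bound is a supersolution in column $j$. The lower bound is dual.

2. Choose $k(l)$ with $K_{k(l)l}=K_l^+$, and put $u_{il}=\bar Kz+\pi_l-c_{ik(l)}$. The hypothesis gives $u\le Nu$. If $i\ne k(l)$, then $u_{il}\le M_{il}u$. If $i=k(l)$, then $\mathcal H_{il}u_{il}\le0$. Thus $u$ is a subsolution.

3. For $\lambda>1$, let $w_a(z)=v_a(\lambda z)-(\lambda-1)\kappa z$. Then
$$\mathcal H_aw_a(z)=(\mathcal H_av_a)(\lambda z)+(\lambda-1)z\,(K_a-\kappa)/|K_a|.$$
So $w$ is a supersolution for $\kappa=\min K$ and a subsolution for $\kappa=\max K$. Apply Lemma 3.1. $\square$

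As in [7], the switching regions of players I and II are
$$S_a^\xi=\{v_a=M_av\},\qquad S_a^\eta=\{v_a=N_av\}.$$

**Definition 3.2.** The *type* of a game consists of the signs of all differences $K_a-K_{a'}$, zero included, and the signs of all costs. Two subsets of $(0,\infty)$ have the same *shape* if an increasing homeomorphism of $(0,\infty)$ maps one onto the other. A type is *rigid* if each switching region has the same shape in all games of that type satisfying [T]. It is *strongly rigid* if this holds without [T].

## 4 Explicit solutions

### 4.1 At most one player has thresholds

**Lemma 4.1.** *Let $h$ be concave, $C^1$ and piecewise $C^2$. Suppose that $g=h-K_az$ is nondecreasing, has a finite negative limit at $0$, and is positive somewhere. Then $zg'=m_ag$ has a unique root $z_0$, which maximizes $g/z^{m_a}$. The function*
$$\mathcal U_a[h](z)=\begin{cases}K_az+g(z_0)(z/z_0)^{m_a},&z<z_0,\\ h(z),&z\ge z_0,\end{cases}$$
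*is $C^1$ and satisfies $\mathcal H_a\,\mathcal U_a[h]\ge0$, with equality on $(0,z_0)$. On that interval, $\mathcal U_a[h]-h$ is positive and has negative derivative.*

*Proof.* Put $\psi=m_ag-zg'$. Then $\psi'=(m_a-1)g'-zg''\ge0$ and $(g/z^{m_a})'=-\psi/z^{m_a+1}$. The ratio $g/z^{m_a}$ has a positive maximum, at some $z_0$. There $\psi=0$ and $g'>0$, so $\psi$ is strictly increasing near $z_0$ and has no other zero. For $z>z_0$,
$$\mathcal H_ah=(r-\mathcal L_a)g=\tfrac12s_a^2(z\psi'-n_a\psi)\ge0.$$
On $(0,z_0)$ the function $\mathcal U_a[h]-h$ is strictly convex, and it vanishes with its derivative at $z_0$. $\square$

Dually, let $h$ be convex, and let $g=K_az-h$ satisfy the same hypotheses. Define $\mathcal W_a[h]$ to be $K_az-g(z_0)(z/z_0)^{m_a}$ on $(0,z_0)$ and $h$ afterwards.

For $h=K^*z-c$ with $K^*>K_a$ and $c>0$, we recover the familiar values
$$z_0=\frac{m_a\,c}{(m_a-1)(K^*-K_a)},\qquad g(z_0)=\frac{c}{m_a-1}. \tag{4.1}$$

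Now fix a column $j$. Let $(U_i)$ solve the system of that column, and let $C_i=\{U_i>\max_{k\ne i}(U_k-c_{ik})\}$. For two regimes and $\varepsilon=1$, the next lemma is due to Ly Vath and Pham [10]. We include a proof covering both signs.

**Lemma 4.2.**

1. *Suppose that player I's costs are positive, and that either $d=2$ or they are all equal. If $K_{ij}=K_j^+$, then $U_i=K_j^+z$. Otherwise $U_i=\mathcal U_{ij}[K_j^+z-c]$, where $c$ is the cost of leaving $i$.*
2. *If $d=2$, $c_{12}<0$ and $K_{1j}\le K_{2j}$, then $U_2=K_{2j}z$ and $U_1=U_2-c_{12}$.*
3. *If $d=2$, $c_{12}<0$ and $K_{1j}>K_{2j}$, there are $0<z_1<z_2$ and $A_1,A_2>0$ such that $U_1,U_2$ are $C^1$ and*
$$U_1=K_{1j}z+A_1z^{n_{1j}}\ \text{ on }C_1=(z_1,\infty),\qquad U_2=K_{2j}z+A_2z^{m_{2j}}\ \text{ on }C_2=(0,z_2).$$

*Proof.* Part 1 follows from Lemma 4.1, which gives $K_j^+z-c\le U_i<K_j^+z$ when $K_{ij}<K_j^+$. Part 2 follows from (2.1).

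For part 3, write $n=n_{1j}$, $m=m_{2j}$, $\alpha=K_{1j}-K_{2j}$ and
$$g=\alpha z+A_1z^n-A_2z^m.$$
Given $z_1<z_2$, the equations $g'(z_1)=g'(z_2)=0$ determine $A_1,A_2$. Both are positive, since otherwise $g'$ would be strictly monotone or positive. Then $g''$ changes sign once, so $g''(z_1)>0>g''(z_2)$ and $0<g'<\alpha$ on $(z_1,z_2)$.

At either critical point, $1-1/m<g/(\alpha z)<1+1/|n|$. Hence $g(z_1)/g(z_2)$ tends to $0$ as $z_1/z_2\to0$, and to $1$ as $z_1/z_2\to1$. By continuity and the scaling $g\mapsto\lambda g(\cdot/\lambda)$, we can arrange that $g(z_1)=-c_{12}$ and $g(z_2)=c_{21}$.

Set $U_1=U_2-c_{12}$ on $(0,z_1]$ and $U_2=U_1-c_{21}$ on $[z_2,\infty)$. The functions are $C^1$ and satisfy the obstacle inequalities. It remains to check that
$$P=(r-\mathcal L_{1j})(-c_{12}-g)\ge0\ \text{ on }(0,z_1],\qquad Q=(r-\mathcal L_{2j})(g-c_{21})\ge0\ \text{ on }[z_2,\infty).$$
The signs of $g''$ give $P(z_1)>0>P(z_2)$ and $Q(z_1)<0<Q(z_2)$. Now $P$ is a decreasing affine function plus a multiple of $z^m$, so it is convex or decreasing. Likewise, $Q$ is an increasing affine function plus a multiple of $z^n$, so it is convex or increasing. Both inequalities follow. $\square$

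In Lemma 4.2, each regime with $C_i\ne\emptyset$ is of one of three kinds.

* *Flat:* $U_i=K_j^+z$ and $K_{ij}=K_j^+$.
* *Low:* $K_{ij}<K_j^+$. On $C_i$ we have $U_i''>0$, $U_i-zU_i'<0$ and $U_i'\le K_j^+$.
* *High:* regime 1 in part 3. Here $K_{ij}=K_j^+$, and $U_i''>0$ on $C_i$.

The kind depends only on the type, and so do the following conditions.

**(R$_j$)** Whenever $C_i\ne\emptyset$ and $l\ne j$, either $K_{il}=K_{ij}$, or $i$ is not high and $K_{il}\ge K_j^+$.

**(R$_j^*$)** Whenever $C_i\ne\emptyset$ and $l\ne j$, the regime $i$ is not high and $K_{il}\ge K_j^+$.

**Theorem 4.1** (Case where player II settles in regime 2). *Let $d=2$, with B3 or B4. Assume either (R$_2$) and [T], or (R$_2^*$). If $(U_i)$ solves the system of column 2, then*
$$v_{i2}=U_i,\qquad v_{i1}=U_i+\chi_{12}.$$
*The regions are $S^\eta_{i1}=(0,\infty)$, $S^\eta_{i2}=\emptyset$ and $S^\xi_{ij}=(0,\infty)\setminus C_i$.*

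*Proof.* Since $\chi_{12}<0<\chi_{12}+\chi_{21}$, it suffices to check that $\mathcal H_{i1}U_i\le0$ on $C_i$. If $\mathcal L_{i1}=\mathcal L_{i2}$, this holds with equality. Otherwise $i$ is flat or low and $K_{i1}\ge K_2^+$, so all three terms in (2.1) are nonpositive. $\square$

### 4.2 Both players may have thresholds

**Theorem 4.2** (Case of positive costs). *Let all costs be positive. Suppose that nonempty sets $\mathcal I,\mathcal J\subset\mathcal D$ and a number $K^*$ satisfy the following.*

* *(a) $K_{ij}=K^*$ on $\mathcal I\times\mathcal J$.*
* *(b) For each $i\notin\mathcal I$, the states in $\{i\}\times\mathcal J$ share an operator with coefficient below $K^*$. For each $j\notin\mathcal J$, the states in $\mathcal I\times\{j\}$ share an operator with coefficient above $K^*$.*
* *(c) For $i\notin\mathcal I$ and $j\notin\mathcal J$, either $K_{ij}=K^*$ or $\mathcal L_{ij}$ is one of these two operators.*
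* *(d) Either each player's costs are all equal, or the operator is constant on each of $\mathcal I^c\times\mathcal J$, $\mathcal I\times\mathcal J^c$ and $\mathcal I^c\times\mathcal J^c$.*

*Fix $(i^*,j^*)\in\mathcal I\times\mathcal J$. For $i\notin\mathcal I$ and $j\notin\mathcal J$, put $c_i=\min_{k\in\mathcal I}c_{ik}$, $\chi_j=\min_{l\in\mathcal J}\chi_{jl}$, and*
$$U_i=\mathcal U_{ij^*}[K^*z-c_i],\qquad W_j=\mathcal W_{i^*j}[K^*z+\chi_j].$$
*Then $v_{ij}$ equals $K^*z$ on $\mathcal I\times\mathcal J$, $U_i$ on $\mathcal I^c\times\mathcal J$, and $W_j$ on $\mathcal I\times\mathcal J^c$. On $\mathcal I^c\times\mathcal J^c$,*
$$v_{ij}=\begin{cases}\mathcal U_{ij}[W_j-c_i],&K_{ij}<K^*,\ \text{ or }K_{ij}=K^*\text{ and }c_i<\chi_j,\\ K^*z,&K_{ij}=K^*\text{ and }c_i=\chi_j,\\ \mathcal W_{ij}[U_i+\chi_j],&K_{ij}>K^*,\ \text{ or }K_{ij}=K^*\text{ and }c_i>\chi_j.\end{cases} \tag{4.2}$$
*The region $S^\xi_{ij}$ is empty for $i\in\mathcal I$, and $S^\eta_{ij}$ is empty for $j\in\mathcal J$. Every other region has the form $[z_0,\infty)$ with $z_0>0$.*

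*Proof.* Let $v$ denote the stated family. Call a $C^1$ function a *ramp* if its derivative is negative on some $(0,z_0)$ and it vanishes on $[z_0,\infty)$. Put
$$G_{ij}=v_{ij}-v_{i^*j}+c_i\quad(i\notin\mathcal I),\qquad F_{ij}=v_{ij^*}+\chi_j-v_{ij}\quad(j\notin\mathcal J).$$

*Step 1: these functions are ramps.* Outside $\mathcal I^c\times\mathcal J^c$, this is Lemma 4.1 and its dual. In that block,
$$F_{ij}+G_{ij}=G_{ij^*}+F_{i^*j},$$
and the right side is a ramp. In the middle case of (4.2), $G_{ij}=F_{i^*j}$ and $F_{ij}=G_{ij^*}$. By duality, it remains to consider the first case.

Here $W_j$ is concave, $W_j'\ge K^*\ge K_{ij}$, and $W_j-c_i-K_{ij}z$ is eventually positive. So Lemma 4.1 applies, and $G_{ij}$ is a ramp ending at some $z_0$. On $[z_0,\infty)$ we have $F_{ij}=G_{ij^*}+F_{i^*j}$. It therefore suffices to prove that $v_{ij}'>U_i'$ on $(0,z_0)$.

If $K_{ij}=K^*$, then $v_{ij}'>K^*\ge U_i'$ there. Otherwise $\mathcal L_{ij}=\mathcal L_{ij^*}$, with coefficient $K$ and exponent $m$. On $(0,z_0)$ we then have $v_{ij}'=K+mAz^{m-1}$ and $U_i'\le K+mA'z^{m-1}$, where
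$$A=\max_z\frac{W_j-c_i-Kz}{z^m}>\max_z\frac{K^*z-c_i-Kz}{z^m}=A',$$
because $W_j>K^*z$. This proves the claim.

By construction, $\mathcal H_{ij}v_{ij}\le0$ everywhere if $i\in\mathcal I$, and on $\{G_{ij}>0\}$ otherwise. Likewise, $\mathcal H_{ij}v_{ij}\ge0$ everywhere if $j\in\mathcal J$, and on $\{F_{ij}>0\}$ otherwise.

*Step 2: the other obstacles are not attained.* Since $G_{ij}(0+)=c_i$, we have $0\le G_{ij}<c_i$. Thus $v_{kj}\le v_{i^*j}$ for all $k$, and $v_{ij}>M_{ij}v$ for $i\in\mathcal I$.

For distinct $i,k\notin\mathcal I$, we claim that $v_{kj}-v_{ij}<c_{ik}$. With equal costs, this follows from $v_{kj}-v_{ij}=G_{kj}-G_{ij}$. In the other case of (d), put $\delta=\max(c_i-c_k,0)$. By [H2], $\delta<c_{ik}$.

On $O=\{v_{kj}>v_{ij}+\delta\}$ we have $G_{kj}>0$, so $\mathcal H_{ij}v_{kj}=\mathcal H_{kj}v_{kj}\le0$. If $j\in\mathcal J$, then $\mathcal H_{ij}(v_{ij}+\delta)\ge0$, and Lemma 2.1 gives $O=\emptyset$. That is, $U_k\le U_i+\delta$. If $j\notin\mathcal J$, then on $O$
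$$v_{ij}<v_{kj}-\delta\le U_k+\chi_j-\delta\le U_i+\chi_j.$$
So $F_{ij}>0$ there, and Lemma 2.1 again gives $O=\emptyset$.

Hence, for $i\notin\mathcal I$, we have $v_{ij}\ge M_{ij}v$, with equality exactly where $G_{ij}=0$. The dual statements hold for $N$. Together with Step 1, this shows that $v$ is the solution and identifies its regions. $\square$

## 5 Classification of the rigid types

### 5.1 A necessary condition

**Lemma 5.1.** *Consider a type with positive costs, or with $d=2$ and one of B1–B4. Let $j$ be a minimax column with $\chi_{jl}>0$ for all $l\ne j$. If the type is rigid, then $S^\eta_{ij}=\emptyset$ for all $i$ in every game of the type satisfying [T], and (R$_j$) holds. If it is strongly rigid, then (R$_j^*$) holds.*

*Proof.* *Step 1: a game in which player II stays in column $j$.* If his costs are positive, take $\pi=0$. Otherwise $j=2$, and we take $\pi_2=0$ and $-\chi_{21}<\pi_1<\chi_{12}$. Scale player I's costs down until $\pi_l+2\bar c<\pi_{l'}+\chi_{ll'}$ for all $l\ne l'$. For $l\ne j$, Lemma 3.2 gives
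$$v_{il}+\chi_{jl}\ge\bar Kz+\pi_l+\chi_{jl}-\bar c>\bar Kz+\bar c\ge v_{ij}.$$
So $S^\eta_{ij}=\emptyset$ for all $i$. By rigidity, this holds in every game under consideration. Consequently $v_{ij}=U_i$, the solution of the system of column $j$.

*Step 2: vanishing costs for player II.* Take any such game, with equal costs for player I if $d>2$, and replace $\chi$ by $\lambda\chi$. The functions $U_i$ do not change, and the obstacle inequalities give $|v_{il}-U_i|\le\lambda\max|\chi|$. On a compact subset of $C_i$ we therefore have $v_{il}>M_{il}v$ for small $\lambda$, and hence $\mathcal H_{il}v_{il}\le0$. Let $\lambda\to0$. By (2.2) and Lemma 3.2(3),
$$\frac{K_{ij}-K_{il}}{K_{ij}K_{il}}\,z|U_i'|+\tfrac12(s_{ij}^2-s_{il}^2)z^2U_i''\le0\qquad\text{on }C_i. \tag{5.1}$$

*Step 3: varying the operators within the type.* Let $C_i\ne\emptyset$ and $l\ne j$. With equal volatilities, (5.1) gives $K_{il}\ge K_{ij}$. This settles flat regimes.

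Suppose that $i$ is low and $K_{ij}<K_{il}<K_j^+$, or that $i$ is high and $K_{ij}<K_{il}$. Fix $s_{il}<s_{ij}$. Let all coefficients in $(K_{ij},K_{il}]$ decrease towards $K_{ij}$, keeping their ordering. By Lemma 4.2, $U_i$ does not change. At a fixed point of $C_i$, the first term of (5.1) tends to zero and the second is a positive constant. This contradiction proves (R$_j$).

Without [T], we may take $s_{il}<s_{ij}$ even when $K_{il}=K_{ij}$. Then (5.1) excludes this equality for low and high regimes, which gives (R$_j^*$). $\square$

### 5.2 Any number of regimes and positive costs

**Theorem 5.1.** *A type with positive costs is rigid if and only if there are nonempty $\mathcal I,\mathcal J\subset\mathcal D$ and numbers $K^-<K^*<K^+$ such that $(K_{ij})$ is constant on the four blocks*
$$\begin{array}{c|cc}&j\notin\mathcal J&j\in\mathcal J\\\hline i\notin\mathcal I&K^0&K^-\\ i\in\mathcal I&K^+&K^*\end{array}\qquad\text{with }K^0\in\{K^-,K^*,K^+\}. \tag{5.2}$$
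*The cases $\mathcal I=\mathcal D$ and $\mathcal J=\mathcal D$ are allowed. There are $1+2(2^d-2)+3(2^d-2)^2$ such orderings.*

*The type is strongly rigid if and only if $K$ is constant, or $d=2$, all four blocks are nonempty and $K^0=K^*$.*

*Proof.* Theorem 4.2 gives both sufficiency statements. The count follows because $\mathcal I$ and $\mathcal J$ are the sets of maximin rows and minimax columns.

Conversely, suppose that the type is rigid, and define $\mathcal I,\mathcal J$ to be these sets. Lemma 5.1 and its dual give $K_{ij}=K_i^-$ for $j\in\mathcal J$ and $K_{ij}=K_j^+$ for $i\in\mathcal I$. So $K$ equals $K^*:=\bar K=\max_iK_i^-$ on $\mathcal I\times\mathcal J$. Also $K_i^-<K^*$ for $i\notin\mathcal I$, and $K_j^+>K^*$ for $j\notin\mathcal J$. On the remaining block, the same lemma and its dual give $K_{ij}\in\{K_i^-,K^*,K_j^+\}$.

Give player I costs $1$ and player II costs $d^2+1$. Theorem 4.2 applies, so every region is empty or a half-line. We claim that $v_{il}=v_{kl}$ for all $i,k\notin\mathcal I$ and all $l$.

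Otherwise, after exchanging $i$ and $k$ if necessary,
$$c^*:=\max_{l,z}(v_{kl}-v_{il})=\max_{l,z}(G_{kl}-G_{il})\in(0,1).$$
The maximum is attained because the differences tend to zero at $0$ and vanish for large $z$. Lower the single cost $c_{ik}$ to $c^*$. This preserves the type and [H2]. It also preserves [H3], since a cycle has at most $d^2$ steps. The family $v$ is still a solution, and now
$$S^\xi_{il}=\{G_{il}=0\}\cup\{G_{kl}-G_{il}=c^*\}.$$
At a point of the second set, $G_{kl}>0$ and $G_{il}'=G_{kl}'<0$, so $G_{il}>0$. For a maximizing $l$, the region is thus a union of two disjoint nonempty closed sets. This contradicts rigidity and proves the claim.

Since $v_{il}'(0+)=K_{il}$, all rows outside $\mathcal I$ coincide. Dually, all columns outside $\mathcal J$ coincide. This is (5.2).

Finally, suppose that the type is strongly rigid and $K$ is not constant. By duality, assume $\mathcal I\ne\mathcal D$. For $j\in\mathcal J$, condition (R$_j^*$) gives $\mathcal J=\{j\}$ and $K^0\ge K^*$. Its dual then gives $|\mathcal I|=1$ and $K^0\le K^*$. If $d\ge3$, give two rows $i,k\notin\mathcal I$ different volatilities in column $j$. Theorem 4.2 still applies with equal costs, and $U_i\ne U_k$ by (2.3). The construction above again produces a disconnected region. Hence $d=2$. $\square$

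### 5.3 Two regimes and all sign patterns

**Theorem 5.2.** *Let $d=2$. Among the 300 types given by the 75 orderings and B1–B4, exactly 89 are rigid and exactly 61 are strongly rigid. They are the following.*

1. ***B1.*** *There are 17 rigid orderings. Either $K_{ij}$ depends on at most one index, or, after relabelling regimes, $K_{12}<K_{22}<K_{21}$ and $K_{11}$ equals one of these three. The 5 strongly rigid ones are the constant ordering and the relabellings of $K_{12}<K_{11}=K_{22}<K_{21}$.*
2. ***B2.*** *There are 23 rigid orderings. Either $K_{11}=K_{12}>K_{21}=K_{22}$, or*
$$\text{for each }j:\quad K_{1j}=K_{2j}\ \text{ or }\ K_{1j}\le\min(K_{21},K_{22}). \tag{5.3}$$
*The 18 strongly rigid ones are those with $\max_jK_{1j}\le\min_jK_{2j}$.*
3. ***B3.*** *There are 23 rigid orderings. Either $K_{11}=K_{21}<K_{12}=K_{22}$, or*
$$\text{for each }i:\quad K_{i1}=K_{i2}\ \text{ or }\ K_{i1}\ge\max(K_{12},K_{22}). \tag{5.4}$$
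*The 18 strongly rigid ones are those with $\min_iK_{i1}\ge\max_iK_{i2}$.*
4. ***B4.*** *There are 26 rigid orderings, namely those satisfying one of*
   * *(a) $K_{12}\le K_{22}\le K_{21}$;*
   * *(b) $K_{22}<K_{11}=K_{12}$, and either $K_{21}=K_{22}$ or $K_{21}\ge K_{11}$;*
   * *(c) $K_{22}>K_{11}=K_{21}$, and either $K_{12}=K_{22}$ or $K_{12}\le K_{11}$.*

   *The 20 orderings in (a) are the strongly rigid ones.*

*Proof.* Part 1 is Theorem 5.1.

**Sufficiency and counting.** Under B3, condition (R$_2$) is (5.4). Under B4, it is "(a) or (b)". In both cases (R$_2^*$) is the stated condition for strong rigidity. So Theorem 4.1 and its dual cover all listed types except the first orderings in parts 2 and 3. For the first ordering in part 2, [T] makes the two columns identical, and $v_{ij}=U_i$ from Lemma 4.2(3) is the solution. The other is dual.

There are $3\cdot3\cdot2=18$ orderings with $\min_iK_{i1}\ge\max_iK_{i2}$. Condition (5.4) adds four: $K_{11}=K_{12}<K_{22}\le K_{21}$, and the same with the rows exchanged. In (a), inserting $K_{11}$ into the four orderings of the other coefficients gives $3+5+5+7=20$. Each of (b) and (c) gives three more.

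**Necessity under B2 and B3.** By duality, consider a rigid type with B2. Relabel the columns so that column 2 is minimax. By Lemma 5.1, (R$_2$) holds.

If $K_{12}\le K_{22}$, this gives $K_{21}\ge K_{22}$, so row 2 is maximin. The dual of Lemma 5.1 gives (5.3), and it gives the stronger condition if the type is strongly rigid.

If $K_{12}>K_{22}$, regime 1 is high, so the type is not strongly rigid. Moreover $K_{11}=K_{12}=:K$, and either $K_{21}=K_{22}$ or $K_{21}\ge K$. We exclude the latter.

By Lemmas 5.1 and 4.2, for large $z$ we have $v_{12}>Kz$ and $v_{22}=v_{12}-c_{21}$. Hence, for large $z$,
$$v_{11}-M_{11}v\ge(v_{12}-\chi_{21})-(v_{22}+\chi_{12})+c_{12}=c_{12}+c_{21}-\chi_{12}-\chi_{21}.$$
So $S^\xi_{11}$ is bounded when player II's costs are small, and by rigidity it is always bounded. Now take $\chi_{12}>c_{21}$. By (2.4), as $z\to\infty$,
$$v_{21}\le v_{11}+c_{12}\le Kz+c_{12}+o(1).$$
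On the other hand, $N_{21}v=v_{22}+\chi_{12}>Kz$ for large $z$. Thus $S^\eta_{21}$ is bounded, and (2.4) gives $v_{21}\ge K_{21}z-o(1)$. As $c_{12}<0$, this is impossible if $K_{21}\ge K$.

**Necessity under B4.** If column 2 is minimax, Lemma 5.1 gives (a) or (b), and (a) in the strongly rigid case. If row 2 is maximin, its dual gives (a) or (c), and again (a) in the strongly rigid case.

Suppose that neither holds. Then (a) fails, and by duality we may assume $K_{12}>K_{22}$. It follows that
$$\bar K=\max(K_{11},K_{21})<K_{12},\qquad K_{2j}<K_{11}\ \text{ for some }j. \tag{5.5}$$
We show that such a type is not rigid. Call a set *upward closed* if it contains $[z,\infty)$ whenever it contains $z$. This property depends only on the shape.

*Step 1: a game in which $S^\eta_{12}$ is upward closed.* Take equal volatilities and
$$c_{12}=\chi_{12}=-1,\qquad c_{21}=2,\qquad\chi_{21}=\Lambda\ge9.$$
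Lemma 3.2, with $\pi=(-5,0)$, gives $v_{11}\ge\bar Kz-7$ and $v_{12}\le K_{12}z+1$. Therefore
$$z\in S^\eta_{12}\quad\Longrightarrow\quad(K_{12}-\bar K)z\ge\Lambda-8. \tag{5.6}$$

Let a $C^2$ function $\phi$ touch $v_{11}$ from above at $z$. If $z\notin S^\xi_{11}$, then $\mathcal H_{11}\phi(z)\le0$. Otherwise $\phi-1$ touches $v_{21}$ from above and $z\notin S^\xi_{21}$, so $\mathcal H_{21}\phi(z)\le r$. In either case, (2.2) and Lemma 3.2(3) give
$$\mathcal H_{12}(\phi+\Lambda)(z)\le r(1+\Lambda)-\kappa(K_{12}-\bar K)z,\qquad\kappa=\frac{\min|K|}{\max K^2}.$$
By Remark 2.1, $\kappa>r$. Fix $\Lambda$ with $r(1+\Lambda)<\kappa(\Lambda-8)$.

If $z_0\in S^\eta_{12}$, then (5.6) gives $\mathcal H_{12}(v_{11}+\Lambda)\le0$ on $(z_0,\infty)$. On $O=(z_0,\infty)\setminus S^\eta_{12}$ we also have $\mathcal H_{12}v_{12}\ge0$, and the two functions agree on $\partial O$. Lemma 2.1 gives $v_{11}+\Lambda\le v_{12}$ on $O$, so $O$ is empty.

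*Step 2: this fails in another game of the type.* Suppose that $S^\eta_{12}$ is upward closed in every game of the type satisfying [T]. Fix $K=K_{11}$, the coefficients below $K$, and volatilities with $s_{11}<s_{12}$. Place the coefficients above $K$ in $(K,K+\delta]$, keeping their ordering. For $0<t<1/2$, take
$$c_{12}=-1,\qquad c_{21}=4,\qquad\chi_{12}=-t,\qquad\chi_{21}=2t.$$
Let $v^\delta$ be the value. By Lemma 3.2, these families are locally bounded and equi-Lipschitz. Every limit as $\delta\to0$ solves the system with $\delta=0$, which satisfies [H1]–[H3]. By uniqueness, $v^\delta$ converges locally uniformly to the value $v$ of that game.

Lemma 3.2(1) gives $Kz-t\le v_{1l}\le Kz+1$ for $l=1,2$. With $j$ as in (5.5), let $U=\mathcal U_{2j}[Kz-3]$, and let $z_1$ be its threshold. Since $M_{2j}v\le Kz-3\le U$, Lemma 2.1 applied on $\{v_{2j}>U\}$ gives $v_{2j}\le U$. Hence, for $z\ge z_1$ and $l=1,2$,
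$$M_{1l}v=v_{2l}+1\le Kz-2+2t<v_{1l}.$$
By (2.4),
$$v_{1l}-Kz\le(z/z_1)^{n_{1l}},\qquad z\ge z_1. \tag{5.7}$$

In particular, $v_{12}-v_{11}\le t+o(1)<2t$ for all large $z$. Each such $z$ lies outside the region $S^\eta_{12}$ of $v^\delta$ when $\delta$ is small. That region is upward closed, so it misses all of $(0,z]$. Passing to the limit, we obtain $\mathcal H_{12}v_{12}\ge0$ on $(0,\infty)$.

Since $v_{12}\ge v_{22}+1\ge K_2^-z+1$, there is a $z_0$ independent of $t$ with $v_{12}(z_0)-Kz_0\ge\frac12$. Now (2.4) and (5.7) give
$$2t\ge v_{12}-v_{11}\ge\tfrac12(z/z_0)^{n_{12}}-(z/z_1)^{n_{11}},\qquad z\ge\max(z_0,z_1).$$
The right side does not depend on $t$. It is positive for large $z$, because $n_{11}<n_{12}$ by (2.3). Letting $t\to0$ gives a contradiction. $\square$

**Remark 5.1.** The strongly rigid cases of [7] are its Theorem 4.1, parts 2 and 4 of its Theorem 4.2, and parts 3 and 4 of its Theorem 4.5. These are exactly its cases without a threshold. Thus [T] cannot be removed from any of the other twelve.

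## 6 A critical cost and a numerical illustration

One might try to handle the remaining types by adding tests, such as comparisons of costs or volatilities. We show that polynomial tests do not suffice. Recall that a set is *semialgebraic* if membership is decided by the signs of finitely many real polynomials.

**Theorem 6.1.** *Let $d=2$, assume B1, and put $\omega(\theta)=(1-\theta)\,\theta^{\theta/(1-\theta)}$ for $0<\theta<1$.*

1. *If $K_{11}=K_{12}<K_{21}=K_{22}$ and $\sigma_{11}<\sigma_{12}$, then*
$$S^\eta_{12}=\emptyset\iff\chi_{21}>c_{12}\,\omega(\theta),\qquad\theta=\frac{m_{11}(m_{12}-1)}{m_{12}(m_{11}-1)}.$$
*Otherwise $S^\eta_{12}$ is a nonempty compact subset of $(0,\infty)$.*
2. *For fixed $r$ and $\gamma$, the set of admissible parameters $(b,\sigma,c,\chi)$ with $K_{12}<K_{11}<K_{22}<K_{21}$ and $S^\eta_{12}=\emptyset$ is not semialgebraic.*

*Proof.* In both parts, $K_{12}\le K_{11}<K_{22}\le K_{21}$. Write $c=c_{12}$ and
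$$Y_j=\mathcal U_{1j}[K_{22}z-c],\qquad\tilde Y_1=\mathcal U_{11}[K_{21}z-c].$$
Lemma 3.2(1) gives $v_{22}=K_{22}z\le v_{21}$, so $S^\eta_{22}=\emptyset$. Comparison within columns gives $v_{11}\le\tilde Y_1$ and $v_{12}\le Y_2$, with $v_{12}=Y_2$ if $S^\eta_{12}=\emptyset$. Thus
$$S^\eta_{12}=\emptyset\quad\Longrightarrow\quad Y_2-\tilde Y_1<\chi_{21}\ \text{ everywhere}. \tag{6.1}$$
In the other direction,
$$-\chi_{12}\le Y_2-Y_1<\chi_{21}\ \text{ everywhere}\quad\Longrightarrow\quad S^\eta_{12}=\emptyset. \tag{6.2}$$
Indeed, the family $u_{1j}=Y_j$, $u_{2j}=K_{22}z$ is then a subsolution, so $v_{12}\le Y_2<Y_1+\chi_{21}\le v_{11}+\chi_{21}$.

1. Here $\tilde Y_1=Y_1$. Put $K=K_{11}$, $\alpha=K_{22}-K$ and $p_j=m_{1j}/(m_{1j}-1)$. By (2.3), $\theta=p_1/p_2<1$. By (4.1), the threshold of $Y_j$ is $z_j=p_jc/\alpha$, and
$$Y_j'=K+\alpha\min\{1,(z/z_j)^{m_{1j}-1}\}.$$
Hence $Y_2-Y_1$ increases from $0$ up to a point $\hat z<z_1$, decreases to $0$ at $z_2$, and then vanishes.

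Let $y$ be the common value of $(\hat z/z_j)^{m_{1j}-1}$. Then $\hat z=z_jy^{p_j-1}$, so $y^{p_2-p_1}=\theta$ and $y^{p_2}=\theta^{1/(1-\theta)}$. Therefore
$$\max(Y_2-Y_1)=\alpha\hat zy\Big(\frac1{m_{12}}-\frac1{m_{11}}\Big)=c\,p_2\,y^{p_2}\Big(\frac1{p_1}-\frac1{p_2}\Big)=c\,\omega(\theta).$$
The equivalence follows from (6.1) and (6.2). Compactness follows from $v_{12}-v_{11}\le Y_2-\max(Kz,K_{22}z-c)$, whose right side tends to zero at $0$ and vanishes for $z\ge z_2$.

2. Fix $c_{12}=c_{21}=1$ and $\chi_{12}=2$. Then $Y_2-Y_1\ge-1>-\chi_{12}$. Fix $K_{12}<K_{22}$ and all volatilities except $s_{11}$, which ranges over a small interval below $s_{12}$. Put $K_{11}=K_{12}+\delta$ and $K_{21}=K_{22}+\delta$ with $\delta>0$ small, and let
$$\Gamma(\delta,s_{11})=\inf\{\chi_{21}>0:\ S^\eta_{12}=\emptyset\}.$$
By (6.1) and (6.2), $\sup(Y_2-\tilde Y_1)\le\Gamma\le\sup(Y_2-Y_1)$. As $\delta\to0$, the function $Y_1$ converges uniformly, and $\tilde Y_1$ pointwise, to the function $Y_1$ of part 1. Hence $\Gamma\to\omega(\theta)$, where $\theta$ is a strictly monotone semialgebraic function of $s_{11}$.

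Suppose that the set in the statement is semialgebraic. By the Tarski–Seidenberg theorem [2], so are $\Gamma$ and its limit. Then $\omega$ satisfies a nontrivial polynomial equation $P(\theta,\omega(\theta))=0$ on an interval, and by analyticity on $(0,1)$. By Puiseux's theorem, $1-\omega(\theta)\sim C\theta^q$ as $\theta\to0$, for some $C\ne0$ and rational $q$. But $1-\omega(\theta)\sim\theta\log(1/\theta)$, a contradiction. $\square$

**Example 6.1.** Take $\varepsilon=1$, $r=1$, $\gamma=2/3$, $c_{12}=1$ and the following operators.

| State | $b$ | $\sigma^2$ | $K$ |
|---|---|---|---|
| $(1,1)$ | $1/8$ | $3/4$ | $1$ |
| $(1,2)$ | $3/8$ | $9/4$ | $1$ |
| $(2,1)$, $(2,2)$ | $7/8$ | $3/4$ | $2$ |

Then $m_{11}=3$, $m_{12}=2$ and $\theta=3/4$. So $S^\eta_{12}$ is nonempty exactly when $\chi_{21}\le27/256$.

**Interpretation.** This is the ordering of [7, Theorem 4.2], where [T] and B1 imply that player II never switches. His regime has no effect on the coefficients $K$. In the example it is nevertheless optimal for him to pay on a bounded set of prices, because lowering the volatility reduces the value of player I's option to move to regime 2.

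## 7 Conclusion

Under the hypothesis on ties used in [7], the table of 20 cases in which signs determine the switching regions extends to 89 cases and no further. Without that hypothesis, the largest table has 61 cases. With positive costs, the rule requires the $K_{ij}$ to take at most three values, whatever the number of regimes, and in general no finite list of polynomial tests can replace it. We have not classified types with a zero cost, or types with negative costs and more than two regimes. Nor have we considered state-dependent costs, for which the Isaacs system is studied in finite horizon in [4].

## References

[1] E. Bayraktar and M. Egami, On the one-dimensional optimal switching problem, *Math. Oper. Res.* 35 (2010), 140–159.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] J.-P. Décamps, T. Mariotti and S. Villeneuve, Irreversible investment in alternative projects, *Econom. Theory* 28 (2006), 425–448.

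[4] B. Djehiche, S. Hamadène, M.-A. Morlais and X. Zhao, On the equality of solutions of max–min and min–max systems of variational inequalities with interconnected bilateral obstacles, *J. Math. Anal. Appl.* 452 (2017), 148–175.

[5] A. Dixit and R. Pindyck, *Investment under Uncertainty*, Princeton University Press, 1994.

[6] B. El Asri and S. Mazid, Stochastic differential switching game in infinite horizon, *J. Math. Anal. Appl.* 474 (2019), 793–813. Statements are numbered as in arXiv:1805.01223.

[7] B. El Asri and M. Paka, Explicit solution to an optimal two-player switching game in infinite horizon, arXiv:2407.20913 (2024).

[8] B. El Asri and M. Paka, Zero-sum two-player differential game under three regimes, arXiv:2609.04100 (2026).

[9] H. Ishii and S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, *Funkcial. Ekvac.* 34 (1991), 143–155.

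[10] V. Ly Vath and H. Pham, Explicit solution to an optimal switching problem in the two-regime case, *SIAM J. Control Optim.* 46 (2007), 395–426.

[11] H. Pham, V. Ly Vath and X. Y. Zhou, Optimal switching over multiple regimes, *SIAM J. Control Optim.* 48 (2009), 2217–2253.

[12] S. Tang and S.-H. Hou, Switching games of stochastic differential systems, *SIAM J. Control Optim.* 46 (2007), 900–929.
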